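# The Price of Coverage in Fixed-Target DQN: Refresh Complexity under the MSE α-Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed-target DQN is known to converge when each inner loop reduces the mean squared Bellman error by a factor $\alpha$ proportional to the smallest replay probability $\underline w$. We ask how far this requirement can be relaxed if the outer loop may be redesigned freely but sees the MDP only through inner loops that meet this $\alpha$-condition. For finite MDPs, population losses and an unrestricted function class, we show that coverage can be removed from the threshold, and that it then reappears in the number of target refreshes. For every fixed $\alpha$ and discount $\gamma$, any randomized outer loop needs $\underline w^{-\Omega(1)}$ refreshes in the worst case to estimate $Q^\star$ within $1/2$ in sup norm. New outer loops match this bound in three regimes. At $\alpha=(1-\gamma)/36$, the optimal exponent of $1/\underline w$ is at most $1/3$ and tends to $1/3$ as $\gamma\to1$. For every $\alpha<1$ it is at most $1$, and it tends to $1$ as $\alpha\to1$. At $\alpha=\underline w^{1/k}$, with $\gamma$ and $k\ge4$ fixed, the optimal number of refreshes is $(\log 1/\underline w)^{k+O(1)}$.

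## 1 Introduction

DQN [11] alternates between freezing a target network and regressing on its Bellman backup. Liu et al. [10] summarize each regression by one number, the factor $\alpha$ by which it reduces a surrogate loss. They prove sup-norm contraction for the mean squared error (MSE) when $\alpha<\underline w\,(\frac{1-\gamma}{1+\gamma})^2$. For their soft-$\ell_\infty$ loss, $\alpha<\frac{1-\gamma}{1+\gamma}$ is enough, up to a smoothing bias. The factor $\underline w$ is the main theoretical argument against MSE, since it is at most the reciprocal of the number of state-action pairs.

These are sufficient conditions for one outer loop, which copies the online network into the target. A divergence example for that loop would leave open whether averaging, anchoring, clipping or some other rule removes the factor $\underline w$. We therefore allow every outer loop and count how many targets it must freeze. The count describes what the $\alpha$-condition itself can guarantee.

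We make three contributions. (i) We construct single-action MDPs with uniform replay on which every outer loop needs a power of $1/\underline w$ refreshes, however small the fixed $\alpha>0$ is. (ii) We give outer loops that converge under coverage-free MSE thresholds, and they show that the exponents in the lower bound are asymptotically sharp in several regimes. In particular, at $\alpha=(1-\gamma)/36$ and long horizons, MSE needs about $\underline w^{-1/3}$ refreshes, while soft-$\ell_\infty$ at a large temperature needs a number independent of $\underline w$. (iii) We show that the lower bound also applies to soft Huber and soft-$\ell_\infty$ whenever the temperature times the largest residual stays bounded, which is the schedule recommended in [10].

## 2 Background

### 2.1 Notation and Definitions

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, and let $w$ be a distribution on $\mathcal X$ with $\min_x w(x)\ge\underline w>0$. Write $\|f\|_p=(\mathbb E_w|f|^p)^{1/p}$ and $\|f\|=\|f\|_2$, so that $\|f\|_\infty\le\underline w^{-1/p}\|f\|_p$. For a discount $\gamma\in(0,1)$, set
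$$\kappa=1-\gamma,\qquad H=1/\kappa,\qquad L=\log(11H/\underline w).$$
Then $L\ge2$ and $L\ge\log(2|\mathcal S|)$. The letter $C$ denotes absolute constants.

### 2.2 Reinforcement Learning

An MDP has a transition kernel $P$ and rewards $|r|\le1$. With $V_Q(s)=\max_aQ(s,a)$, its Bellman operator is
$$(TQ)(x)=r(x)+\gamma\langle P(\cdot|x),V_Q\rangle .$$
This is a $\gamma$-contraction in sup norm. Its fixed point $Q^\star$ satisfies $\|Q-Q^\star\|_\infty\le H\|TQ-Q\|_\infty$ for all $Q$.

### 2.3 Surrogate methods

We take the function class to be $\mathbb R^{\mathcal X}$, so there is no approximation error. The MSE $\alpha$-condition of [10], in non-strict form, then reads as follows.

**Definition 2.1 (Inner loop).** For $\alpha\in(0,1)$, an *$\alpha$-inner loop* receives a target $Q$ and returns $Y$ with
$$\|Y-TQ\|^2\le\alpha\,\|Q-TQ\|^2. \tag{1}$$
One call is a *refresh*.

**Definition 2.2 (Refresh complexity).** An *outer loop* knows $\mathcal S,\mathcal A,\gamma,w,\alpha$, but not $P$ or $r$. It chooses targets adaptively, with arbitrary computation and randomness. Let $N(\underline w,\alpha,\gamma)$ be the least number of refreshes with which some outer loop outputs $Q$ satisfying $\|Q-Q^\star\|_\infty\le1/2$ with probability at least $1/2$. This must hold for every MDP, every $w$ as above and every $\alpha$-inner loop.

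Theorem 3.3 of [10] gives $N=O(H\log 2H)$ when $\alpha\le\frac{\underline w}{4}(\frac{1-\gamma}{1+\gamma})^2$.

That paper also studies the soft Huber loss $\beta^{-2}\mathbb E_w\log\cosh(\beta f)$ and the soft-$\ell_\infty$ loss $\beta^{-1}\log\mathbb E_w\cosh(\beta f)$. Suppose (1) holds with the latter in place of $\|f\|^2$, with $\alpha\le\frac{1-\gamma}{2+2\gamma}$ and $\beta\ge8H\log(2/\underline w)$. Then the same theorem gives accuracy $1/2$ after $\lceil2H\log4H\rceil$ refreshes.

## 3 Main Contribution

Section 3.1 states the lower bound, Section 3.2 shows where it is sharp, and Section 3.3 describes the main algorithm. The proofs are in the appendices.

### 3.1 A Lower Bound for Every Outer Loop

**Theorem 3.1 (Refresh lower bound).** *Let $\alpha,\gamma\in(0,1)$. Let $k,m,b$ be positive integers with $bm\ge2$, and let $\Lambda\ge4$. Suppose that*
$$32m\Big(b-1+\frac1\Lambda\Big)\le\frac{\alpha}{1-\alpha} \tag{2}$$
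*and*
$$\frac1{\underline w}\ge112\,(\Lambda^2+64bm)\,k\log(bm)\,\big(bm\Lambda\gamma^{-2m}\big)^k. \tag{3}$$
*Then $N(\underline w,\alpha,\gamma)>(bm)^k$. This holds even for MDPs with one action, uniform $w$, and a deterministic memoryless inner loop. In particular, for $\gamma\ge1/2$,*
$$(CH^2/\alpha)^{k+2}\le1/\underline w\quad\Longrightarrow\quad N(\underline w,\alpha,\gamma)>H^k. \tag{4}$$

The hard MDP is a forest of blocks of states, and each block carries a hidden sign pattern. States in a child block move to its parent block. Correcting the values on a block therefore creates residuals on its children, some of which are much larger and dominate the MSE. Until those residuals are corrected, the inner loop can satisfy (1) while ignoring all later blocks. As in the Tower of Hanoi, every move at one level forces a complete pass through the levels below it.

**Proposition 3.2 (Soft losses at bounded temperature).** *Let $c>0$, and suppose the temperature at each refresh satisfies $\beta\|Q-TQ\|_\infty\le c$. Then the inner loop of Theorem 3.1 also satisfies the soft Huber and soft-$\ell_\infty$ versions of (1), with factor $\alpha\sinh^2(c)/(2\log\cosh c)$.*

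For $c=1$ this factor is below $1.6\,\alpha$. Under the schedule $\beta\|Q-TQ\|_\infty=O(1)$, the soft-$\ell_\infty$ $\alpha$-condition therefore cannot yield a coverage-free refresh bound for any outer loop.

### 3.2 Outer Loop Analysis

**Theorem 3.3 (Refresh upper bounds).** *Deterministic outer loops achieve the following bounds, even against history-dependent inner loops.*

*(a) For every $\alpha<1$,*
$$N\le\frac{C\,H^2L\log(2H)}{(1-\alpha)^3\,\underline w}.$$

*(b) If $\alpha\le(1-\gamma)/36$, then $N\le C\,H L^{4/3}\,\underline w^{-1/3}$.*

*(c) If $\alpha\le10^{-6}/(HL^2)$ and $k\ge1$ is an integer, then*
$$\big(H^2/(25\alpha L)\big)^k\ge1/\underline w\quad\Longrightarrow\quad N\le(21HL)^{k+3}.$$

Part (c) and (4) give the same exchange rate. In the range of (c), and up to logarithms, multiplying $1/\underline w$ by $H^2/\alpha$ multiplies both bounds by $H$.

Let $\theta_-(\alpha,\gamma)$ and $\theta_+(\alpha,\gamma)$ be the lower and upper limits of $\log N/\log(1/\underline w)$ as $\underline w\to0$.

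**Corollary 3.4 (Sharp exponents).**

1. *For all $\alpha,\gamma\in(0,1)$, we have $0<\theta_-\le\theta_+\le1$. For fixed $\gamma$, $\theta_-\to1$ as $\alpha\to1$.*
2. *If $\gamma\ge1/2$ and $\alpha=(1-\gamma)/36$, then $\frac13-\frac{C}{\log H}\le\theta_-\le\theta_+\le\frac13$.*
3. *Fix $c>1$ and let $\alpha=(1-\gamma)^c$. If $\underline w\to0$ with $\log\log(1/\underline w)=o(\log H)$ and $\log H=o(\log(1/\underline w))$, then $N=\underline w^{-1/(2+c)+o(1)}$.*
4. *Fix $\gamma$ and an integer $k\ge4$, and let $\alpha=\underline w^{1/k}$. As $\underline w\to0$, $N$ is $\Omega(\log^{k-3}(1/\underline w))$ and $O(\log^{k+4}(1/\underline w))$.*

By item 1, the convergence threshold for arbitrary outer loops is $\alpha=1$. Item 4 explains why the threshold of [10] still has the right form. Since $N$ is nondecreasing in $\alpha$, a polylogarithmic number of refreshes at fixed $\gamma$ is possible only if $\alpha\le\underline w^{\Omega(1)}$. The inner step budget in [10] is proportional to $\log(1/\alpha)$, and dividing it by $k$ raises the refresh count to roughly the $k$-th power of $\log(1/\underline w)$.

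### 3.3 Algorithms

Parts (b) and (c) use Algorithm 1. It limits how far each value moves in one step, so an error on a rare state cannot disturb the other backups by much. It also learns a transition model from the replies, which predicts how the backups will move.

**Algorithm 1** Clipped outer loop with a learned model

**Input:** $Q_0$; radii $\eta_1,\dots,\eta_n\le B$; a rule for choosing *pins* $d_t\in\{-1,0,1\}^{\mathcal X}$.

Obtain $Y_0$ from the inner loop at $Q_0$. Let $p_1(\cdot|x)$ be uniform on $\mathcal S$. For $t=1,\dots,n$:

1. Define $Z_t(Q)(x)=Y_{t-1}(x)+\gamma\langle p_t(\cdot|x),V_Q-V_{Q_{t-1}}\rangle$.
2. Let $Q_t$ solve
$$Q_t(x)-Q_{t-1}(x)=\begin{cases}\eta_td_t(x),&d_t(x)\ne0,\\ \mathrm{clip}\big(Z_t(Q_t)(x)-Q_{t-1}(x),[-\eta_t,\eta_t]\big),&d_t(x)=0.\end{cases}$$
3. Obtain $Y_t$ at $Q_t$. Set $Z_t=Z_t(Q_t)$ and $\phi_t=\gamma(V_{Q_t}-V_{Q_{t-1}})$.
4. Update $p_{t+1}(s|x)\propto p_t(s|x)\exp\big((Y_t-Z_t)(x)\,\phi_t(s)/B^2\big)$.

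Step 2 is the fixed-point equation of a known $\gamma$-contraction. It has a unique solution and costs no refresh. Part (b) uses a constant radius and no pins. Part (c) uses nested radii, and it pins a coordinate to one direction for a long stretch once a large residual is reported there.

## 4 Related Works

D'Orazio et al. [4] introduced the $\alpha$-descent condition in Euclidean geometry, and gave a monotone problem on which their update diverges for some $\alpha<1$. Liu et al. [10] carried the condition over to DQN. Classical fitted value iteration analyses propagate given regression errors [12], and Weissmann et al. [14] study target-update schedules. These results concern prescribed outer iterations. To our knowledge, no earlier work bounds the refresh complexity of (1) over all outer loops.

For inexact fixed-point iteration, Bravo et al. [1] and Lee [8] bound the residual when errors are measured in the norm in which the operator is nonexpansive. In our problem the two norms differ. Lower bounds are known for exact Bellman backups under span conditions [5, 9] and for exact matrix-vector products [3]. Exact backups cannot produce a dependence on $\underline w$, because value iteration then needs only $O(H\log2H)$ calls.

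Several of our tools are standard. Hiding random directions so that each query reveals at most one is the technique of [15, 2]. The new ingredient is a forest in which the error allowed by (1), controlled through a weighted Hardy inequality, enforces the order of discovery. Lemma B.1 is the usual analysis of exponentiated gradient [7], written in the energy form of [6]. Correcting a transition model by exponential tilting from Bellman queries, and then planning in it, is due to Rakhsha et al. [13]. Clipping temporal-difference errors already appears in [11].

## 5 Conclusion and Limitations

The coverage factor in the MSE threshold of [10] can be removed, but for fixed $\alpha$ and $\gamma$ every outer loop then pays a power of $1/\underline w$ in refreshes. We identified that power asymptotically in several regimes.

The lower bound concerns sup-norm value estimation with a worst-case inner loop. It does not say that a particular optimizer behaves this way, and an optimizer that is run longer has a smaller $\alpha$. The upper bounds count refreshes only, and they use exact tabular operations and a stored model. The exponent is not determined everywhere. For fixed $\alpha$ and $\gamma\to1$, our bounds place it between $1/2-o(1)$ and $1$.

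## A Proof of Theorem 3.1 and Proposition 3.2

Set
$$K=8m\Big(b-1+\frac1\Lambda\Big),\qquad \zeta=\frac1{\Lambda^2+64bm},\qquad n_0=\frac{14k\log(bm)}{\zeta}.$$
From $8b/\Lambda\le K\le8bm$ and (2),
$$4b\Lambda\zeta\le K,\qquad 2\zeta\le\frac1{4K},\qquad \zeta\le\frac1{16},\qquad 1+\frac1{4K}\ge\frac1\alpha. \tag{5}$$

**Step 1: The MDP.** Build an ordered forest whose nodes have a type $(\ell,i)$, with *level* $1\le\ell\le k$ and *position* $1\le i\le m$. The children of such a node are, in order:

- $b$ nodes of type $(\ell+1,1)$, if $\ell<k$;
- one node of type $(\ell,i+1)$, if $i<m$.

The roots are $b$ nodes of type $(1,1)$, followed by one extra childless node of level $0$. We regard the roots as siblings.

Level $\ell$ has $(bm)^\ell$ nodes, and every depth is below $km$. Number the nodes $1,\dots,J$ in preorder. Then $(bm)^k<J\le2(bm)^k$, and node $J$ is the extra root.

Node $v$ owns a block of states $(v,i,\epsilon)$ with $1\le i\le n_v$ and $\epsilon=\pm1$, where
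$$n_v=\big\lceil n_0\Lambda^{\ell(v)}\gamma^{-2\,\mathrm{depth}(v)}\big\rceil .$$
Thus $c_v:=n_v\gamma^{2\,\mathrm{depth}(v)}$ lies in $[n_0\Lambda^{\ell(v)},2n_0\Lambda^{\ell(v)}]$. The number of states is at most $8n_0(bm\Lambda\gamma^{-2m})^k$, which is at most $1/\underline w$ by (3). Let $w$ be uniform, and let there be one action.

Draw independent uniform signs $\sigma_{v,i}$, and define the dynamics as follows.

- If $v$ is a root, state $(v,i,\epsilon)$ has reward $\epsilon\sigma_{v,i}$ and moves to a uniform state of its own block.
- If $v$ has parent $u$, the state has reward $0$ and moves to $(u,i',\epsilon\sigma_{v,i}\sigma_{u,i'})$, with $i'$ uniform.

Given $Q$, let $o_{v,i}=\frac12(Q(v,i,1)-Q(v,i,-1))$ and
$$z_v=\frac1{n_v}\sum_i\sigma_{v,i}o_{v,i},\qquad s_v^2=\frac1{n_v}\sum_io_{v,i}^2 .$$
Put $y_v=1$ for roots and $y_v=\gamma z_{\mathrm{parent}(v)}$ otherwise. Let $\mu_v$ be the mean of $Q$ over the block to which $v$ moves. Then
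$$(TQ)(v,i,\epsilon)=\gamma\mu_v+\epsilon\sigma_{v,i}y_v .$$
Keeping only the part that is odd in $\epsilon$, the mean of $(TQ-Q)^2$ over block $v$ is at least
$$y_v^2-2y_vz_v+s_v^2. \tag{6}$$
This is always at least $(y_v-z_v)^2$. If $z_v^2\le\zeta s_v^2$, it is at least $(1-2\zeta)y_v^2+s_v^2/2$.

**Step 2: The inner loop.** Let
$$j=j(Q)=1+\max\{v:z_v^2>\zeta s_v^2\},\qquad\max\emptyset=0 .$$
Return $Y=TQ$ on blocks $v\le j$, and $Y=\gamma\mu_v$ on blocks $v>j$.

We verify (1) for every $Q$ and all signs. If $j\ge J$ the reply is exact, so assume $j<J$. Define
$$\mathrm{Err}=\sum_{v>j}n_vy_v^2,\qquad U_1=\sum_{v<j}n_v(y_v-z_v)^2+n_jy_j^2,\qquad U_2=\sum_{v\ge j}n_vs_v^2 .$$
We claim that
$$\mathrm{Err}\le K(U_1+U_2). \tag{7}$$

First consider the nodes whose parent $u$ satisfies $u\ge j$. They have $y_v^2\le\gamma^2\zeta s_u^2$. Over the children of $u$,
$$\sum\gamma^2n_v\le2(b\Lambda+1)n_u\le4b\Lambda n_u .$$
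By (5), these nodes contribute at most $KU_2$.

Every other node $v>j$ is a later sibling of a node on the path $u_0,\dots,u_d=j$ from a root to $j$. Put $f_i=\gamma^{-i}y_{u_i}$ for $i\le d$, and $f_{d+1}=0$. For $i<d$ we have $y_{u_i}-z_{u_i}=\gamma^i(f_i-f_{i+1})$, so
$$\sum_{i=0}^dc_{u_i}(f_i-f_{i+1})^2\le U_1 .$$
Let $D_\ell$ be the sum of $|f_i-f_{i+1}|$ over the path nodes of level $\ell$. There are at most $m$ of them, so Cauchy–Schwarz gives $n_0\sum_\ell\Lambda^\ell D_\ell^2\le mU_1$.

A later sibling $v$ of $u_i$ contributes $c_vf_i^2$ to $\mathrm{Err}$. Only the first path node of each level $\ell$ can have later siblings. Their values $c_v$ sum to at most $2n_0(b-1+1/\Lambda)\Lambda^\ell$, and at that node $|f_i|\le\sum_{\ell'\ge\ell}D_{\ell'}$.

Since $\sum_{i\ge0}\Lambda^{-i/2}\le2$, Young's convolution inequality yields
$$\sum_\ell\Lambda^\ell\Big(\sum_{\ell'\ge\ell}D_{\ell'}\Big)^2\le4\sum_\ell\Lambda^\ell D_\ell^2 .$$
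The later siblings therefore contribute at most $8m(b-1+1/\Lambda)U_1=KU_1$. This proves (7).

Let $n=\sum_vn_v$, so that $n\|Y-TQ\|^2=\mathrm{Err}$. By (6), (7) and (5),
$$n\|Q-TQ\|^2\ge(1-2\zeta)\mathrm{Err}+\frac{U_1+U_2}2\ge\Big(1+\frac1{4K}\Big)\mathrm{Err}\ge\frac{\mathrm{Err}}\alpha .$$
This is (1).

**Step 3: Each refresh reveals at most one block.** Fix the random seed of an outer loop that makes $J-1$ calls, at $Q_1,\dots,Q_{J-1}$, and outputs $Q_J$. Consider an auxiliary run in which call $t$ is answered with $j$ replaced by
$$1+\max\{v<t:z_v^2>\zeta s_v^2\}.$$
Given $Q_t$, this reply depends only on the signs in blocks $1,\dots,t$. By induction, $Q_t$ is independent of the signs in blocks $v\ge t$.

For such $v$, Hoeffding's inequality gives
$$\Pr\big[z_v(Q_t)^2>\zeta s_v(Q_t)^2\big]\le2e^{-\zeta n_v/2}\le2(bm)^{-7k}.$$
A union bound over at most $J^2$ pairs $(t,v)$ shows that, with probability at least $3/4$, none of these events occurs. In that case the auxiliary run coincides with the true run, and the output satisfies $z_J^2\le s_J^2/16$.

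On block $J$ we have $Q^\star(J,i,\epsilon)=\epsilon\sigma_{J,i}$. An output within $1/2$ of $Q^\star$ has $z_J\ge1/2$ and $s_J\le3/2$, which contradicts $z_J^2\le s_J^2/16$. The success probability, averaged over seeds and signs, is thus at most $1/4$. It is at most $1/4$ for some fixed signs, so $N\ge J>(bm)^k$.

**Step 4: Proof of (4).** Take $b=1$, $m=\lceil H\rceil$ and $\Lambda=32m/\alpha$. These satisfy (2). For $\gamma\ge1/2$ we have $m\le3H/2$ and $\gamma^{-H}\le4$, so
$$bm\Lambda\gamma^{-2m}\le4608H^2/\alpha .$$
The remaining factor in (3) is $O(kH^3/\alpha^2)=O(2^k(H^2/\alpha)^2)$. Hence the hypothesis of (4) implies (3) when $C$ is large enough. ∎

**Proof of Proposition 3.2.** Write $\rho=TQ-Q$ and $e=Y-TQ$. For $v>j$, (6) gives $(1-2\zeta)y_v^2\le\|\rho\|_\infty^2$. Hence $\|e\|_\infty\le2\|\rho\|_\infty\le2c/\beta$.

For every $f$,
$$\mathbb E_w\log\cosh(\beta f)\le\log\mathbb E_w\cosh(\beta f)\le\mathbb E_w[\cosh(\beta f)-1].$$
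On $u>0$, the function $(\cosh u-1)/u^2$ increases and $(\log\cosh u)/u^2$ decreases. So the right side at $f=e$ is at most $\beta^2\|e\|^2\sinh^2(c)/(2c^2)$. The left side at $f=\rho$ is at least $\beta^2\|\rho\|^2\log\cosh(c)/c^2$. Combining these with (1) proves the claim for both losses. ∎

## B Proof of Theorem 3.3

**Basic setup.** Write $\rho_t=TQ_t-Q_t$, $e_t=Y_t-TQ_t$ and $\hat\rho_t=Y_t-Q_t=\rho_t+e_t$. Then $\|e_t\|^2\le\alpha\|\rho_t\|^2$.

To *select* an iterate means to take one that minimizes the observable $\|\hat\rho_t\|$. Its value of $\|\rho_t\|^2$ is at most $(\frac{1+\sqrt\alpha}{1-\sqrt\alpha})^2$ times the smallest one.

Each outer loop runs in phases that halve a known bound $\Delta$ on a norm of the residual. The first phase has $Q_0=0$ and $\Delta=1$.

### B.1 Two lemmas

**Lemma B.1 (Exponentiated gradient).** *Let $p^\star$ be a distribution on $D$ points, and let $p_1$ be uniform. Let $\|\phi_t\|_\infty\le B$ and $g_t=\langle p^\star-p_t,\phi_t\rangle$. For arbitrary reals $\nu_t$, set $p_{t+1}\propto p_t\exp((g_t+\nu_t)\phi_t/B^2)$. Then, for every $n$,*
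$$\sum_{t\le n}g_t^2\le\sum_{t\le n}\nu_t^2+2B^2\log D .$$

*Proof.* Let $\lambda=(g_t+\nu_t)/B^2$. By Hoeffding's lemma,
$$\mathrm{KL}(p^\star\|p_t)-\mathrm{KL}(p^\star\|p_{t+1})\ge\lambda g_t-\frac{\lambda^2B^2}2=\frac{g_t^2-\nu_t^2}{2B^2}.$$
Sum over $t$ and use $\mathrm{KL}(p^\star\|p_1)\le\log D$. ∎

In Algorithm 1, let $\xi_t=TQ_t-Z_t$. Call step $t$ *good at $x$* if $|\rho_t(x)|\le|\rho_{t-1}(x)|-\kappa\eta_t$, and *bad at $x$* otherwise.

**Lemma B.2 (Pointwise bounds).** *At every $x$:*

1. *$|\rho_t-\rho_{t-1}|\le(2-\kappa)\eta_t$.*
2. *If step $t$ is bad and $d_t(x)=0$, then $|\rho_t|\le|\xi_t|$.*
3. *$\sum_{t=1}^n\xi_t^2\le9\sum_{t=0}^ne_t^2+3B^2L$ for every $n$.*

*Proof.* In step $t$, $Q$ moves by at most $\eta_t$ and $TQ$ by at most $\gamma\eta_t$. This gives item 1.

For item 2, assume by symmetry that $\rho_t>0$. If $Q_t\ge Z_t$, then $\rho_t\le\xi_t$. Otherwise the upper clip is active, so $\rho_t\le\rho_{t-1}+\gamma\eta_t-\eta_t$ and the step is good.

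For item 3, take $p^\star=P(\cdot|x)$. Then $\xi_t=g_t-e_{t-1}$ and $Y_t-Z_t=g_t+e_t-e_{t-1}$. Lemma B.1 gives $\sum g_t^2\le4\sum_{t=0}^ne_t^2+2B^2L$. Finally use $\xi_t^2\le\frac32g_t^2+3e_{t-1}^2$. ∎

### B.2 Part (a)

Suppose $\|\rho_0\|_\infty\le\Delta$. On $\mathcal S\times\{\pm1\}$ define
$$\phi_Q(s,\epsilon)=\epsilon\Delta+\gamma\big(V_Q(s)-V_{Q_0}(s)\big).$$
Let $p^\star(\cdot|x)$ be the product of $P(\cdot|x)$ and a sign of mean $\rho_0(x)/\Delta$. Then $TQ=Q_0+\langle p^\star,\phi_Q\rangle$.

Starting from uniform $p_1$, let $Q_t$ be the fixed point of the contraction $Q\mapsto Q_0+\langle p_t,\phi_Q\rangle$. Then $\|Q_t-Q_0\|_\infty\le H\Delta$, so $\phi_t:=\phi_{Q_t}$ is bounded by $B=H\Delta$.

At each $x$ we have $g_t=\rho_t$. We can therefore run Lemma B.1 with $\nu_t=e_t$, because $g_t+\nu_t=\hat\rho_t$ is observed. Averaging over $w$ gives
$$(1-\alpha)\sum_{t=1}^n\|\rho_t\|^2\le2H^2\Delta^2L .$$

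Selection loses a factor of at most $16/(1-\alpha)^2$. With $n=\lceil128H^2L/((1-\alpha)^3\underline w)\rceil$, the selected iterate has $\|\rho\|^2\le\underline w\Delta^2/4$, and hence $\|\rho\|_\infty\le\Delta/2$. After $\lceil\log_22H\rceil$ phases the error is at most $1/2$. ∎

### B.3 Part (b)

Suppose $\|\rho_0\|_3\le\Delta$. Run Algorithm 1 without pins, with $\eta_t=B=\eta:=\Delta/(3L^{1/3})$. By convexity and Lemma B.2, at every $x$,
$$|\rho_{t-1}|^3-|\rho_t|^3\ge3\rho_t^2\big(|\rho_{t-1}|-|\rho_t|\big)\ge3\kappa\eta\rho_t^2-6\eta\xi_t^2 .$$
Sum over $t$, average over $w$ and apply item 3:
$$\kappa\sum_{t=1}^n\|\rho_t\|^2\le\frac{\Delta^3}{3\eta}+18\alpha\sum_{t=0}^n\|\rho_t\|^2+6\eta^2L .$$
Since $18\alpha\le\kappa/2$ and $\|\rho_0\|\le\Delta$, it follows that $\sum_{t=1}^n\|\rho_t\|^2\le5H\Delta^2L^{1/3}$.

Here $\sqrt\alpha\le1/6$, so selection loses a factor below $2$. With $n=\lceil40H(L/\underline w)^{1/3}\rceil$, the selected iterate has $\|\rho\|^2\le\underline w^{1/3}\Delta^2/4$. Therefore
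$$\|\rho\|_3^3\le\|\rho\|_\infty\|\rho\|^2\le\underline w^{-1/2}\|\rho\|^3\le(\Delta/2)^3 .$$
The value error is at most $H\underline w^{-1/3}\|\rho\|_3$, so $O(L)$ phases suffice. ∎

### B.4 Part (c)

Take the least admissible $k$. Since $H^2/(25\alpha L)\ge e$, we have $k\le L$. Suppose $\|\rho_0\|\le\Delta$, and set
$$h=k+2,\quad q=\frac\kappa{10},\quad M=\lceil20HL\rceil,\quad R=\frac{H\Delta}{\sqrt{\underline w}},\quad\delta=\frac R{(1+q)^M-1}.$$
Then $h\le3L$, $M\le21HL$, $qM\le2.1L$ and $\|\rho_0\|_\infty\le\kappa R$. Also $(1+q)^M\ge e^L$, so $\delta\le\Delta/10$.

**Step 1: Radii.** Split $[0,R]$ recursively to depth $h$. Each interval is cut into $M$ consecutive children whose lengths decrease by the factor $1+q$. Write $I^+$ for the right endpoint of $I$.

Summing a geometric series shows that a child $J$ of $I$ satisfies
$$|J|\le q(I^+-J^++\delta),\qquad|J|\le2q|I|. \tag{8}$$
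The $l$-th later sibling of $J$ ends at distance $|J|(1-(1+q)^{-l})/q\ge|J|\,l/(1+ql)$ from $J^+$. Summing over the later siblings $J'$,
$$\sum_{J'}\frac{|J|}{J'^+-J^+}\le1+\log M+qM\le5L. \tag{9}$$

Let the leaves be $[\tau_{t-1},\tau_t]$ for $1\le t\le M^h$. Use $\eta_t=\tau_t-\tau_{t-1}$ and $B=(2q)^hR$. The phase returns its last iterate.

Let $I_j(t)$ be the depth-$j$ interval containing leaf $t$. Let $\rho_I,e_I,\hat\rho_I$ denote the values at the iterate corresponding to the left endpoint of $I$.

**Step 2: Pins.** Set $d_t(x)=\operatorname{sign}\hat\rho_I(x)$, where $I$ is the first of $I_1(t),\dots,I_h(t)$ with $|\hat\rho_I(x)|>3|I|$. If there is no such interval, set $d_t(x)=0$.

Let $E_j(t)=\max_{1\le i\le j}|e_{I_i(t)}|$. We claim that at a bad step
$$|\rho_t|\le5|I_j(t)|+4E_j(t)\quad(1\le j\le h),\qquad|\rho_t|\le W_t:=\max\{|\xi_t|,4E_h(t)\}. \tag{10}$$

Suppose $I$ pins $x$, say upwards. Every step in $I$ then lowers $\rho(x)$ by an amount between $\kappa\eta_t$ and $2\eta_t$. If $\rho_I\ge2|I|$, all these steps are good. A bad step therefore forces $\rho_I<2|I|$. Together with $\rho_I+e_I>3|I|$, this gives $e_I>|I|$ and $|\rho_I|\le2e_I$. Hence $|\rho_t|\le4|e_I|$.

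If no interval of depth at most $j$ pins $x$, then $|\rho_t|\le|\rho_{I_j(t)}|+2|I_j(t)|\le5|I_j(t)|+E_j(t)$. If $x$ is not pinned at all, Lemma B.2 gives $|\rho_t|\le|\xi_t|$. These cases prove (10).

**Step 3: Residuals at interval endpoints.** Fix $1\le j\le h$. Let $\tau_n$ be the right endpoint of an interval of depth $j-1$. For $t\le n$ put
$$u_t=\kappa(\tau_n-\tau_t+\delta),\qquad\psi_t=(|\rho_t|-u_t)_+ .$$
Good steps do not increase $\psi$. Every step increases it by at most $2\eta_t$, so $\psi_t^2-\psi_{t-1}^2\le4\eta_t\psi_t$.

The parent of $I_j(t)$ ends no later than $\tau_n$, so (8) gives $\eta_t\le|I_j(t)|\le u_t/10$. At a bad step, (10) then yields
$$\psi_t\le(4E_j(t)-u_t/2)_+\le8E_j(t)^2/u_t .$$

Sum from any index $a\le n$ and use $\rho_n^2\le2\psi_n^2+2\delta^2$. Bounding the sum by twice the corresponding integral gives
$$\|\rho_n\|^2\le2\delta^2+2\|\psi_a\|^2+128\alpha H\sum_{i=1}^j\int_{\tau_a}^{\tau_n}\frac{\|\rho_{I_i(\tau)}\|^2}{\tau_n-\tau+\delta}\,d\tau, \tag{11}$$
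where $I_i(\tau)$ is the depth-$i$ interval containing $\tau$.

Let $A_j$ be the average of $\|\rho_I\|^2$ over the $M^j$ intervals of depth $j$. Put $\bar A_j=\max_{0\le i\le j}A_i$ and $\omega=6144\,\alpha HL^2\le1/50$.

For $j=1$, take $a=0$. Then $\psi_0=0$, and by (8) the kernel $1/(R-\tau+\delta)$ integrates to at most $q$ over each depth-one interval. The final residual thus satisfies
$$\|\rho_{M^h}\|^2\le2\delta^2+\omega\bar A_1. \tag{12}$$

For $j\ge2$, fix an interval $I$ of depth $j-2$, and let $\tau_a$ be its left endpoint. Then $\psi_a\le|\rho_I|$. Summing (11) over the right endpoints of the children $J$ of $I$ produces the kernel
$$G(\tau)=\sum_{J:\,J^+\ge\tau}\frac1{J^+-\tau+\delta}.$$
By (9), $G(\tau)\le(J^+-\tau+\delta)^{-1}+5L/|J|$ in the interior of $J$. Using (8) and $\log(1+R/\delta)\le qM$, the integral of $G$ is at most:

- $11qL$ over a grandchild of $I$;
- $8L$ over a child of $I$;
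- $8ML$ over $I$ itself.

The left endpoint of a child is either that of $I$ or the right endpoint of the previous child. Summing over $I$ and dividing by $M^{j-1}$ therefore gives
$$A_{j-1}\le2\delta^2+2A_{j-2}+128\alpha H(11qML+8Lh)\bar A_j\le2\delta^2+2A_{j-2}+\omega\bar A_j. \tag{13}$$

**Step 4: Residuals at the leaves.** Fix $I$ of depth $h-1$, with left endpoint $\tau_a$, and let $a\le n<a+M$. Repeat the argument with $\psi_t=(|\rho_t|-\kappa(\tau_n-\tau_t))_+$.

By the second bound in (10), a bad step $t<n$ increases $\psi^2$ by at most $H\eta_tW_t^2/(\tau_n-\tau_t)$. The step $t=n$ increases it by at most $W_t^2$. With (9),
$$\sum_{n=a}^{a+M-1}\|\rho_n\|^2\le M\|\rho_I\|^2+6HL\sum_{t=a+1}^{a+M-1}\|W_t\|^2 .$$
Item 3 of Lemma B.2 gives
$$\sum_{1\le t<M^h}\|W_t\|^2\le(9+16h)\alpha M^h\bar A_h+3B^2L .$$
Hence
$$A_h\le A_{h-1}+\omega\bar A_h+\Gamma,\qquad\Gamma=18HL^2R^2(4q^2/M)^h. \tag{14}$$

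**Step 5: Conclusion.** By (14), $\bar A_h\le2\bar A_{h-1}+2\Gamma$. By (13), $\bar A_j\le2\bar A_{j-1}+2\delta^2+\omega\bar A_{j+1}$ for $1\le j<h$. Downward induction on $j$ gives
$$\bar A_j\le4(\bar A_{j-1}+\delta^2)+2(2\omega)^{h-j}\Gamma .$$
Indeed, substituting this bound for $j+1$ leaves a term $4\omega\bar A_j\le\bar A_j/4$ on the right, which can be absorbed on the left.

Since $\bar A_0\le\Delta^2$ and $8\omega q^2/M\le25\alpha L/H^2$, (12) yields
$$\|\rho_{M^h}\|^2\le2\delta^2+4\omega(\Delta^2+\delta^2)+\frac{18H^3L^2}{\underline w}\Big(\frac{25\alpha L}{H^2}\Big)^{k+2}\Delta^2 .$$
The first two terms total at most $\Delta^2/8$. The last term is also at most $\Delta^2/8$, because $(25\alpha L/H^2)^k\le\underline w$ and $25\alpha L/H^2\le25\cdot10^{-6}/(H^3L)$.

Each phase therefore halves $\Delta$ using $M^h+1$ refreshes. At most $2L$ phases reach $\Delta\le\sqrt{\underline w}/(2H)$, which gives error at most $1/2$. The total is at most $2L(M^h+1)\le(21HL)^{k+3}$. ∎

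## C Proof of Corollary 3.4

For fixed $b,m,\Lambda$ satisfying (2), take the largest $k$ allowed by (3). Theorem 3.1 then gives
$$\theta_-\ge\frac{\log(bm)}{\log(bm\Lambda\gamma^{-2m})}. \tag{15}$$

**Item 1.** The choice $b=1$, $m=2$, $\Lambda=64/\alpha$ gives $\theta_->0$, and Theorem 3.3(a) gives $\theta_+\le1$. For $\alpha$ near $1$, take $m=1$, $\Lambda=4$ and $b=\lfloor\alpha/(32(1-\alpha))\rfloor$. The right side of (15) becomes $\log b/\log(4b\gamma^{-2})$, which tends to $1$.

**Item 2.** By (4), $\theta_-\ge\log H/\log(36CH^3)$. Theorem 3.3(b) gives $\theta_+\le1/3$.

**Item 3.** Here $L=H^{o(1)}$, so the condition on $\alpha$ in Theorem 3.3(c) eventually holds. Both that result and (4) apply with values of $k$ of the form
$$(1+o(1))\,\frac{\log(1/\underline w)}{(2+c)\log H},$$
which tend to infinity. Both bounds on $\log N$ are $(1+o(1))\,k\log H$.

**Item 4.** For small $\underline w$, Theorem 3.3(c) applies with $k+1$ in place of $k$, which gives the upper bound.

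For the lower bound, use Theorem 3.1 with $k-3$ levels, $b=1$, $m=\lfloor c'\log(1/\underline w)\rfloor$ and $\Lambda=32m/\alpha$. The right side of (3) is at most $\alpha^{-(k-1)}\gamma^{-2mk}$ times a polylogarithm of $1/\underline w$. For a small constant $c'=c'(k,\gamma)>0$, this is eventually below $\alpha^{-k}=1/\underline w$. Hence $N>m^{k-3}$. ∎
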